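\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\Aen}{{\cal A}}
\newcommand{\Ben}{{\cal B}}
\newcommand{\Een}{{\cal E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\Dav}{D_{\mathrm{av}}}
\newcommand{\Dmax}{D_{\max}}
\newcommand{\defeq}{\stackrel{\triangle}{=}}
\newcommand{\qed}{\hfill\fbox{}}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Asymptotically Optimal Parity-Check Density for Binary Covering Codes
via Combined LDPC Matrix Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how small the coset weights of a binary linear code can be
when its parity check matrix is sparse. Fix a rate $R\in(0,1)$, let $\delta$
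be the relative radius given by the sphere-covering bound, and put
$\rho=1-2\delta$. Every matrix with $n$ columns, at least $(1-R)n$ rows, full
row rank and average row weight at most $k$ is shown to have average coset
weight at least $(\delta+c\rho^{2k}/k^2)n$. For every sufficiently large $k$,
we construct a {\em combined ensemble} of such matrices, with all row weights
at most $k$, whose covering radius is at most $(\delta+C\rho^{2k})n$ with high
probability as $n\to\infty$. The positive constants $c,C$ depend only on $R$.
The construction uses a few columns of weight of order $\rho^{-2k}$.
Exponentially heavy columns are necessary: if all column weights are at most
$d$, the covering radius is at least $(\delta+c\rho^{k}/(kd))n$. Hence the
least row weight that allows covering radius $(\delta+\epsilon)n$ is
$\ln(1/\epsilon)/(2\ln(1/\rho))+O(\ln\ln(1/\epsilon))$ as $\epsilon\to0$, and
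a $(j,k)$-regular matrix with $j\le k$ needs asymptotically at least twice as
much.
\end{abstract}

\section{Introduction}
The weight of a coset leader, or {\em coset weight}, is the distance from a
word to a linear code. Its average over all cosets is the distortion of the
code as a quantizer for the binary symmetric source, and its maximum is the
covering radius. At rate $R$ both are at least $\delta n$, where $\delta$ is
the sphere-covering radius, and dense parity check matrices approach this
value \cite{Cohen,Blinovskii}.

Wadayama \cite{W} studied coset weights of low-density parity-check (LDPC)
codes through the average coset weight distribution (ACWD). He derived the ACWD
of {\em combined ensembles}, which are built by stacking and concatenating
simpler ensembles. He also obtained a lower bound, the {\em typical coset
weight} $\theta_\eta$, for a syndrome of relative weight $\eta$, and observed
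on a regular ensemble that it grows with $\eta$. Two questions follow. Can a
combined ensemble avoid the loss at heavy syndromes? How far can any choice of
structure reduce the coset weights at a given density?

For channel coding, the price of sparsity is well understood. Gallager
\cite{Gal63} showed that row weight $k$ forces a gap to capacity of order
$(1-2p)^{2k}$ on a binary symmetric channel with crossover probability $p$.
Sason and Urbanke \cite{SU} extended the bound to arbitrary parity check
matrices in terms of their density. For quantization, Matsunaga and Yamamoto
\cite{MY} reached the rate-distortion function with LDPC codes of logarithmic
degrees, and Braunstein et al.\ \cite{BBCR} studied bounded degrees by the
cavity method. Wainwright and Martinian \cite{WM} reached it with bounded
degrees by using hidden variables, which we do not allow. Lower bounds on the
distortion are known for sparse {\em generator} matrices \cite{DWR,KU}.

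Less is known about the covering radius of LDPC codes. Battaglioni and
Marinelli \cite{BM} recently proved that it is hard to compute. The best
published upper bound that we know of comes from direct sums of good covering
codes of length $k$ (see \cite{Cohen,PZ}); its gap to $\delta$ is of order
$(\ln k)/k$. Cohen \cite{Cohen} and Blinovskii \cite{Blinovskii} showed how to
turn a partial covering into a full one by adding vectors to the code (see also
\cite{Bazzi}), but these vectors are not sparse.

In this paper, we answer both questions for binary matrices of fixed rate $R$
without punctured columns. Put $\rho=1-2\delta$. For large $k$, the smallest
gap between the relative covering radius and $\delta$ that is possible with row
weight $k$ lies between $c\rho^{2k}/k^2$ and $C\rho^{2k}$, where $c,C>0$ depend
only on $R$. The lower bound holds for every individual matrix, at every
length, with no condition on the column weights, and already for the average
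coset weight. The upper bound is attained at large lengths by a type I combined
ensemble in the sense of \cite{W}. In contrast, a $(j,k)$-regular matrix with
$j\le k$ has a gap of at least $c\rho^k/k^2$. Thus concatenation with a few
heavy columns achieves roughly the square of the best gap that a regular matrix
could have.

The paper is arranged as follows. Section \ref{sec-pre} fixes the notation and
collects the tools. Section \ref{sec-lower} proves the lower bounds. Section
\ref{sec-completion} shows that four extra ones per row turn a partial covering
into a full one. Section \ref{sec-ensemble} builds the combined ensemble and
derives the required density.

\section{Preliminaries}
\label{sec-pre}

\subsection{Coset weights}
Logarithms are natural, and $h(x)\defeq-x\ln x-(1-x)\ln(1-x)$. We fix
$R\in(0,1)$ and define $\delta=\delta(R)\in(0,1/2)$, $\rho$ and $\Lambda$ by
\[
 h(\delta)=(1-R)\ln2,\qquad \rho\defeq1-2\delta,\qquad
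 \Lambda\defeq\ln\frac{1-\delta}{\delta}.
\]
Following \cite{W}, we write $\#A$ for the size of a set, $|\ve x|$ for the
Hamming weight, and $[a,b]$ for a range of integers when it is used as an index
set. ``With high probability'' means with probability tending to one as the
length grows and the degrees stay fixed.

Let $H$ be a binary $m\times n$ matrix of rank $m$. For $\ve s\in F_2^m$, the
coset weight is $D(H,\ve s)\defeq\min\{|\ve x|:H\ve x^t=\ve s\}$. The average
coset weight and the covering radius are
\[
 \Dav(H)\defeq2^{-m}\sum_{\ve s\in F_2^m}D(H,\ve s),\qquad
 \Dmax(H)\defeq\max_{\ve s\in F_2^m}D(H,\ve s).
\]

\begin{definition}[Admissible matrix]
Let $k\ge1$ be real. A binary $m\times n$ matrix is {\em $(R,k)$-admissible} if
it has rank $m\ge(1-R)n$ and contains at most $km$ ones. \qed
\end{definition}
If a code of rate at most $R$ has a parity check matrix with row weights at
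most $k$, then deleting redundant rows gives an admissible matrix for it. No
column weight increases in this process.

\subsection{Known results on ensembles}
We denote by $\Ben(j,k)$ the regular bipartite ensemble. Each of $n$ columns
has $j$ sockets, each of $m=jn/k$ rows has $k$ sockets, and the two sets of
sockets are matched uniformly at random. An entry of the matrix is the parity
of the number of edges between its row and its column. Hence the column weights
are at most $j$ and the row weights are at most $k$. Stacking, concatenation
and row shuffling are written $\Aen/\Ben$, $\Aen\circ\Ben$ and
$\Gamma_r(\Aen)$, as in \cite{W}. The components are always drawn
independently.

Let $\alpha_k(x)$ and $\beta_k(x)$ be the even and the odd part of $(1+x)^k$.
The ACWD formula \cite[Lemma 3]{W} states that, for $H$ drawn from $\Ben(j,k)$
and a fixed word $\ve x$ of weight $u$,
\begin{equation}\label{acwd}
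 \Pr[H\ve x^t=\ve s]=
 \left[\alpha_k^{m-|\ve s|}\beta_k^{|\ve s|}\right]_{ju}\Big/\binom{jn}{ju},
\end{equation}
where $[\,\cdot\,]_{ju}$ is the coefficient of degree $ju$. We need two
estimates that go back to Gallager \cite{Gal63}.

\begin{lemma}[Probability of a zero syndrome]\label{lem-zero}
Let $H$ be drawn from $\Ben(j,k)$, let $|\ve x|=u\ge1$, and put $\omega=u/n$.
Then
\begin{equation}\label{small}
 \Pr[H\ve x^t=\ve 0]\le(ek\omega)^{ju/2}.
\end{equation}
If $H'$ consists of the first $m'\le m$ rows of $H$, then
\begin{equation}\label{large}
 \Pr[H'\ve x^t=\ve 0]\le(jn+1)\left(\frac{1+(1-2\omega)^k}{2}\right)^{m'}.
\end{equation}
(Proof) The proof is given in the Appendix. \qed
\end{lemma}

\begin{remark}
The two exponents in this paper can already be seen in the ACWD. Let
$R=1-j/k$, and evaluate the polynomial in (\ref{acwd}) at $\delta/(1-\delta)$.
This shows that, at weight $\delta n$ and syndrome weight $\eta m$, the growth
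rate of the ACWD is at most
\[
 (1-R)\left((1-\eta)\ln(1+\rho^k)+\eta\ln(1-\rho^k)\right).
\]
This is of order $-\rho^{k}$ at $\eta=1$, but of order $-\rho^{2k}$ at
$\eta=1/2$. Our construction makes every syndrome behave like one with
$\eta=1/2$, and our first lower bound shows that the exponent cannot be improved
further. \qed
\end{remark}

\subsection{Standard inequalities}
The first two facts can be found in \cite{BLM}, and the third in \cite{OD}.
\begin{description}
\item[(F1)] For distributions $Q,P$ on a finite set and any real function $g$,
the divergence satisfies $\KL(Q\|P)\ge\Ex_Q\,g-\ln\Ex_P\,e^{g}$.
\item[(F2)] (Hoeffding's lemma) If $Y$ has mean zero and lies in an interval of
length $2L$, then $\Ex\,e^{\lambda Y}\le e^{\lambda^2L^2/2}$ for all real
$\lambda$. Consequently, if each of $M$ variables is a signed sum of at most
$m$ independent uniform signs, the mean of their maximum is at most
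$\sqrt{2m\ln M}$.
\item[(F3)] (Hypercontractivity) For a real function $f$ on $F_2^m$, let
$\hat f(\ve y)=2^{-m}\sum_{\ve s}f(\ve s)(-1)^{\ve y\cdot\ve s}$. For
$0<\tau\le1$, we have
$\sum_{\ve y}\tau^{|\ve y|}\hat f(\ve y)^2\le\|f\|_{1+\tau}^2$, where the norm
refers to the uniform distribution.
\end{description}

\section{Lower Bounds on Coset Weights}
\label{sec-lower}
Throughout this section, $H$ is $(R,k)$-admissible and $N_a\subseteq[1,n]$ is
the support of row $a$. Let
\[
 K\defeq k+\frac{\ln2}{\ln(1/\rho)},\qquad I\defeq\{a\in[1,m]:\#N_a\le K\},
\]
so that $\rho^K=\rho^k/2$. By convexity, $\sum_{a=1}^m\rho^{\#N_a}\ge m\rho^k$.
The rows outside $I$ contribute at most $m\rho^K$ to this sum. Therefore
\begin{equation}\label{lightrows}
 \sum_{a\in I}\rho^{\#N_a}\ge m\rho^k/2=m\rho^K.
\end{equation}
Let $P$ be the distribution on $F_2^n$ with independent Bernoulli($\delta$)
coordinates. It satisfies
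\begin{equation}\label{logP}
 -\ln P(\ve x)=nh(\delta)+\Lambda(|\ve x|-\delta n),\qquad nh(\delta)\le m\ln2.
\end{equation}
For $N\subseteq[1,n]$, we put $\chi_N(\ve x)\defeq\prod_{i\in N}(-1)^{x_i}$.
Thus $\Ex_P\,\chi_N=\rho^{\#N}$.

\subsection{Matrices with arbitrary column weights}
Choose one leader in each coset, and let $Q$ be the uniform distribution on the
$2^m$ leaders.

\begin{lemma}[Divergence of the coset leaders]\label{lem-KL}
The inequality $\KL(Q\|P)\le\Lambda(\Dav(H)-\delta n)$ holds.\\
(Proof) We have $\KL(Q\|P)=-m\ln2-\Ex_Q\ln P(\ve x)$ and
$\Ex_Q|\ve x|=\Dav(H)$. The claim follows from (\ref{logP}). \qed
\end{lemma}

Row $a$ has bias $\rho^{\#N_a}$ under $P$ and no bias under $Q$. One would like
to charge a divergence of order $\rho^{2k}$ to each row, as in Gallager's
bound. However, the coordinates of a leader are not independent; Kudekar and
Urbanke \cite[Section V]{KU} point out a similar obstacle for generator
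matrices. Indeed, one column shared by all rows can remove all the biases at
constant cost. We therefore set aside a set $T$ of heavy columns. It must be
small enough for a union bound, and large enough to make the rest concentrate.
Such a split resembles the treatment of the generalized random energy model
\cite{DG}.

For $T\subseteq[1,n]$ and $i\in T$, define
\[
 \Phi(T)\defeq\sum_{a\in I}\rho^{\#(N_a\setminus T)},\qquad
 L(i,T)\defeq\sum_{a\in I:\,i\in N_a}\rho^{\#(N_a\setminus T)}.
\]

\begin{lemma}[Ordering of the columns]\label{lem-order}
There are an integer $t_0\in[0,n-1]$ and sets
$T_{t_0}\subset T_{t_0+1}\subset\cdots\subset T_n=[1,n]$ with $\#T_t=t$ that
have the following property. Write $T_t=T_{t-1}\cup\{i_t\}$ and
$L_t=L(i_t,T_t)$. Then
\begin{equation}\label{order}
 \Phi(T_{t_0})^2\ge8mt_0,\qquad
 \sum_{t=t_0+1}^nL_t^2\le v\defeq\frac{8K^2m\ln(1/\rho)}{1-\rho}.
\end{equation}
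(Proof) Write $\Phi_t=\Phi(T_t)$, and start from $T_n=[1,n]$. As long as
$\Phi_t^2<8mt$, remove from $T_t$ a column $i_t$ that minimizes $L(i,T_t)$, and
call the result $T_{t-1}$. Let $t_0$ be the index at which this process stops.
It does not stop at $t=n$, because $\Phi_n\le m\le n$, and it stops at $t=0$ at
the latest. The first inequality in (\ref{order}) is the stopping condition.

Let $t>t_0$. A row in $I$ has at most $K$ ones, so
$\sum_{i\in T_t}L(i,T_t)\le K\Phi_t$. Since the process did not stop at $t$,
\[
 L_t\le\frac{K\Phi_t}{t}\le\frac{8Km}{\Phi_t}.
\]
Removing $i_t$ multiplies by $\rho$ the terms of the rows that contain $i_t$.
Hence $\Phi_t-\Phi_{t-1}=(1-\rho)L_t$. These two relations give
\[
 L_t^2\le\frac{8Km}{1-\rho}\cdot\frac{\Phi_t-\Phi_{t-1}}{\Phi_t}
 \le\frac{8Km}{1-\rho}\ln\frac{\Phi_t}{\Phi_{t-1}}.
\]
The logarithms telescope to $\ln(\Phi_n/\Phi_{t_0})$. We have $\Phi_n\le m$,
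and $\Phi_{t_0}\ge\Phi(\emptyset)\ge m\rho^K$ by (\ref{lightrows}). So this
logarithm is at most $K\ln(1/\rho)$. \qed
\end{lemma}

\begin{theorem}[Average coset weight of a sparse matrix]\label{th-lower}
Every $(R,k)$-admissible $m\times n$ matrix $H$ satisfies
\begin{equation}
 \Dav(H)\ge\delta n+
 \frac{1-\rho}{256\,\Lambda\ln(1/\rho)}\cdot\frac{\rho^{2k}}{K^2}\,m.
\end{equation}
(Proof) Take the sets of Lemma \ref{lem-order}, and put $T=T_{t_0}$ and
$\Phi=\Phi(T)$. We distinguish $Q$ from $P$ by the statistic
\[
 F(\ve x)\defeq\sum_{a\in I}\chi_{N_a\setminus T}(\ve x).
\]

First let $\ve x$ be drawn from $Q$. Then $\ve s=H\ve x^t$ is uniform on
$F_2^m$, and
$\chi_{N_a\setminus T}(\ve x)=(-1)^{s_a}\chi_{N_a\cap T}(\ve x)$. There are
$2^{t_0}$ possible restrictions of $\ve x$ to $T$. By (F2) and (\ref{order}),
\begin{equation}\label{meanQ}
 \Ex_QF\le\Ex\max_{\ve z\in F_2^T}\sum_{a\in I}(-1)^{s_a}\chi_{N_a\cap T}(\ve z)
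 \le\sqrt{2mt_0\ln2}\le\Phi/2.
\end{equation}

Next let $\ve x$ be drawn from $P$, and reveal its coordinates in the order
$i_{t_0+1},\ldots,i_n$. The conditional mean of $F$ given the coordinates in
$T_t\setminus T$ is
\[
 M_t=\sum_{a\in I}\rho^{\#(N_a\setminus T_t)}\chi_{N_a\cap(T_t\setminus T)}(\ve x).
\]
In particular, $M_{t_0}=\Phi$ and $M_n=F$. The increments are
\[
 M_t-M_{t-1}=\left((-1)^{x_{i_t}}-\rho\right)
 \sum_{a\in I:\,i_t\in N_a}\rho^{\#(N_a\setminus T_t)}
 \chi_{N_a\cap(T_{t-1}\setminus T)}(\ve x).
\]
The last sum is determined by the coordinates revealed earlier, and its
absolute value is at most $L_t$. Given those coordinates, the increment
therefore has mean zero and lies in an interval of length $2L_t$. Repeated use
of (F2), together with (\ref{order}), gives
\begin{equation}\label{mgfP}
 \Ex_P\,e^{\lambda(\Phi-F)}\le e^{\lambda^2v/2}.
\end{equation}

Now apply (F1) with $g=\lambda(\Phi-F)$ and $\lambda=\Phi/(2v)$. From
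(\ref{meanQ}) and (\ref{mgfP}) we obtain
\[
 \KL(Q\|P)\ge\frac{\lambda\Phi}{2}-\frac{\lambda^2v}{2}=\frac{\Phi^2}{8v}
 \ge\frac{(1-\rho)\,m\rho^{2k}}{256K^2\ln(1/\rho)},
\]
where the last step uses $\Phi\ge m\rho^k/2$. Lemma \ref{lem-KL} completes the
proof. \qed
\end{theorem}

\subsection{Matrices with bounded column weights}
Without heavy columns, the worst coset obeys a much stronger bound. The proof
isolates the effect of a heavy syndrome.

\begin{theorem}[Covering radius with bounded column weights]\label{th-column}
If $H$ is $(R,k)$-admissible and all its column weights are at most $d$, then
\begin{equation}
 \Dmax(H)\ge\delta n+\frac{\rho^k}{2\Lambda Kd}\,m.
\end{equation}
(Proof) Repeatedly select a lightest remaining row of $I$, and discard it
together with all remaining rows that meet it. Each step discards at most $Kd$
rows, none of them lighter than the selected one. The set $J$ of selected rows
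thus has disjoint supports, and (\ref{lightrows}) gives
\[
 S\defeq\sum_{a\in J}\rho^{\#N_a}\ge\frac{m\rho^k}{2Kd}.
\]
Under $P$, the parities of the rows in $J$ are independent. They are all odd
with probability
\[
 \prod_{a\in J}\frac{1-\rho^{\#N_a}}{2}\le2^{-\#J}e^{-S}.
\]
There are $2^{m-\#J}$ syndromes that equal one on $J$. For one of them, say
$\ve s$, we therefore have $P\{\ve x:H\ve x^t=\ve s\}\le2^{-m}e^{-S}$. In
particular, the leader of this coset has probability at most $2^{-m}e^{-S}$.
By (\ref{logP}), $\Lambda(D(H,\ve s)-\delta n)\ge S$. \qed
\end{theorem}

\section{Completion by Concatenation}
\label{sec-completion}
In this section, $d\ge3$ is a fixed odd integer and $m$ runs through the
multiples of $d$. We draw an $m\times(3m/d)$ matrix $G_1$ from $\Ben(d,3)$ and
an $m\times(m/d)$ matrix $G_2$ from $\Ben(d,1)$. Their column spaces are
denoted by $V_1,V_2\subseteq F_2^m$. The first matrix enlarges an exponentially
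small set of syndromes until its complement is exponentially small. The second
one removes that complement. Let
\[
 \omega_0\defeq e^{-7}d^{-3}.
\]

\subsection{Component with row degree three}
We use a Fourier second moment argument of a kind that is familiar in the
study of almost-coverings (see, e.g., \cite{Bazzi}). Hypercontractivity makes
up for the sparsity of $G_1$.

\begin{lemma}[Covering almost all syndromes]\label{lem-almost}
Let $E\subseteq F_2^m$ satisfy $\#E\ge2^me^{-m/(100d)}$. With high probability,
uniformly in $E$, the set $U\defeq F_2^m\setminus(E+V_1)$ satisfies
$\#U\le2^me^{-\omega_0m/4}$.\\
(Proof) Let $f$ equal $2^m/\#E$ on $E$ and zero elsewhere. Let $g(\ve s)$ be
the average of $f$ over $\ve s+V_1$. Then $g$ has mean one and vanishes on $U$.
Its Fourier transform agrees with $\hat f$ on $V_1^\perp$ and is zero
elsewhere. Parseval's identity gives
\begin{equation}\label{parseval}
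 2^{-m}\#U\le\|g-1\|_2^2=
 \sum_{\ve y\in V_1^\perp\setminus\{\ve 0\}}\hat f(\ve y)^2.
\end{equation}
For $u\in[1,m]$, put $\omega=u/m$ and
$W_u=\sum_{|\ve y|=u}\hat f(\ve y)^2$. Let $p_u$ be the probability that a
fixed word of weight $u$ lies in $V_1^\perp$. The transpose of $G_1$ is
distributed as $\Ben(3,d)$ with $m$ columns and $3m/d$ rows, so Lemma
\ref{lem-zero} applies to $p_u$. We divide the weights into three ranges.

(i) Let $\omega\le\omega_0$. By (\ref{small}), the expected number of words of
weight $u$ in $V_1^\perp$ is at most
\[
 (e/\omega)^u(ed\omega)^{3u/2}=(e^5d^3u/m)^{u/2}.
\]
This is at most $e^{-u}$, and it tends to zero for each fixed $u$. By dominated
convergence, the sum over this range tends to zero. Hence, with high
probability, this range contributes nothing to (\ref{parseval}).

(ii) Let $\omega_0<\omega\le e^{-5}/d$, and use (F3) with $\tau=d\omega$. Since
\[
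 \|f\|_{1+\tau}^2=(2^m/\#E)^{2\tau/(1+\tau)}\le e^{2\tau m/(100d)}=e^{u/50},
\]
we have $W_u\le\tau^{-u}e^{u/50}$. By (\ref{small}), $p_u\le(e\tau)^{3u/2}$.
Therefore
\[
 p_uW_u\le(e^{3+1/25}\tau)^{u/2}\le e^{-u/2}.
\]
The expected contribution of this range is at most $3e^{-\omega_0m/2}$.

(iii) Let $\omega>e^{-5}/d$. Because $d$ is odd,
$(1-2\omega)^d\le e^{-2d\omega}$ holds even when $\omega>1/2$. With
$a=e^{-5}$, it follows that
\[
 \frac{1+(1-2\omega)^d}{2}\le e^{-a}\cosh a\le e^{-a+a^2/2}\le e^{-1/150}.
\]
By (\ref{large}), $p_u\le(3m+1)e^{-m/(50d)}$. Also,
$\sum_uW_u\le2^m/\#E\le e^{m/(100d)}$. The expected contribution of this range
is at most $(3m+1)e^{-m/(100d)}$.

The bounds in (ii) and (iii) are both $o(e^{-\omega_0m/4})$. The claim follows
from Markov's inequality. \qed
\end{lemma}

\subsection{Component with row degree one}
In the method of \cite{Cohen,Blinovskii}, one dense random vector squares the
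uncovered fraction. We observe that $V_2$ contains any fixed number of nearly
independent uniform vectors, although $G_2$ has a single one in each row. The
use of many nearly independent copies to afford a union bound is also known
from spin glass theory \cite{Subag}.

\begin{lemma}[Covering the remaining syndromes]\label{lem-all}
Fix $\gamma>0$, and let $U\subseteq F_2^m$ satisfy $\#U\le2^me^{-\gamma m}$.
With high probability, uniformly in $U$, no coset of $V_2$ is contained in
$U$.\\
(Proof) Let $b=\lceil2/\gamma\rceil$. Label the $m/d$ columns of $G_2$ by
elements of $F_2^b$, in a fixed way, so that the numbers of times that the
labels are used differ by at most one. Give each row the label of the column
that contains its one. For $l\in[1,b]$, let $\ve v_l\in F_2^m$ list the $l$th
bits of the row labels. Then $\ve v_l$ is the sum of the columns whose label
has $l$th bit one. Hence $\ve v_l\in V_2$.

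The number of rows with a given label is deterministic, and it differs from
$2^{-b}m$ by at most $d$. The ensemble is invariant under row permutations, so
the row labeling is uniform among all labelings with these counts. By
Stirling's formula, there are $2^{bm-o(m)}$ of them. The labeling and the tuple
$(\ve v_1,\ldots,\ve v_b)$ determine each other. For a fixed $\ve s$, we thus
have
\begin{align*}
 \Pr[\ve s+V_2\subseteq U]
 &\le\Pr[\ve s+\ve v_l\in U\text{ for all }l\in[1,b]]\\
 &\le(\#U)^b\,2^{-bm+o(m)}\le e^{-2m+o(m)}.
\end{align*}
A union bound over the $2^m$ choices of $\ve s$ finishes the proof. \qed
\end{lemma}

\begin{theorem}[Sparse completion]\label{th-completion}
Fix an odd integer $d\ge3$, and let $m\to\infty$ through multiples of $d$. Let
$A$ be a binary matrix with $m$ rows such that at least $2^me^{-m/(100d)}$
syndromes have the form $A\ve x^t$ with $|\ve x|\le w$. With high probability,
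uniformly in $A$ and $w$, the matrix $H=[A\ G_1\ G_2]$ has rank $m$ and
\[
 \Dmax(H)\le w+4m/d.
\]
(Proof) Let $E$ be the set of these syndromes. Apply Lemma \ref{lem-almost}.
Then condition on $G_1$, and apply Lemma \ref{lem-all} with
$\gamma=\omega_0/4$. With high probability, every coset of $V_2$ meets $E+V_1$,
that is, $E+V_1+V_2=F_2^m$. Every syndrome is therefore a sum of at most $w$
columns of $A$ and some of the $4m/d$ new columns. \qed
\end{theorem}

\begin{remark}
The number of new columns is optimal up to a constant factor. Each column at
most doubles the covered set, so about $m/(100d\ln2)$ columns may be needed
even if they are dense. \qed
\end{remark}

\section{A Combined Ensemble with Small Covering Radius}
\label{sec-ensemble}

\subsection{Stacked component}
Let $\kappa$ divide $n_0$, and let $m\le n_0$. Stack
$\lceil m\kappa/n_0\rceil$ copies of $\Ben(1,\kappa)$ with $n_0$ columns, and
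keep only enough rows of the last copy to make $m$ rows in total. Then apply
$\Gamma_r$. We call the result $\Aen$. It is Gallager's ensemble with a
shortened last layer, and its row and column weights are at most $\kappa$.

\begin{lemma}[Syndromes covered by the stacked component]\label{lem-base}
Let $C_0=2e^{3/\rho^2}$. There is $\kappa_0$, depending only on $R$, with the
following property. Fix $\kappa\ge\kappa_0$, and let $n_0\to\infty$ with
$m/n_0\to1-R_0$, where $R/2\le R_0\le R$. Let $w$ be the least integer with
$\binom{n_0}{w}\ge2^m$. With high probability, a matrix $A$ drawn from $\Aen$
satisfies
\[
 \#\{A\ve x^t:|\ve x|=w\}\ge2^m\exp(-C_0\rho^{2\kappa}m).
\]
(Proof) We take $\kappa$ large in terms of $R$, and then $n_0$ large. The ratio
$p=w/n_0$ tends to $\delta(R_0)$, which lies between $\delta$ and
$\delta(R/2)<1/2$. Let $\ve x,\ve x'$ be independent uniform words of weight
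$w$, and let $Z(A)$ be the probability that they have the same syndrome. By the
Cauchy--Schwarz inequality, the set in the lemma has size at least $1/Z(A)$.
Moreover,
\[
 \Ex\,Z(A)=\sum_{u=0}^{2w}\pi_uq_u,
\]
where $\pi_u=\Pr[|\ve x+\ve x'|=u]$ and $q_u$ is the probability that a fixed
word of weight $u$ has zero syndrome. By Markov's inequality, it suffices to
prove for every $u\le2w$ that
\begin{equation}\label{term}
 2^m\pi_uq_u\le(n_0+1)^{\kappa+2}\exp(C_0\rho^{2\kappa}m/2).
\end{equation}

Put $\omega=u/n_0$ and $\omega^*=2p(1-p)$. The layers are independent, and
there are at most $\kappa$ of them. Of these,
$j=\lfloor m\kappa/n_0\rfloor\ge6$ are complete. For $u\ge1$, Lemma
\ref{lem-zero} gives
\begin{equation}\label{qu}
 q_u\le(e\kappa\omega)^{ju/2},\qquad
 q_u\le(n_0+1)^\kappa\left(\frac{1+(1-2\omega)^\kappa}{2}\right)^m.
\end{equation}
We also have
\begin{equation}\label{piu}
 \pi_u\le2^{-m}\binom{n_0}{u},\qquad
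 \pi_u\le(n_0+1)^2e^{-2n_0(\omega-\omega^*)^2}.
\end{equation}
The first bound holds because $\ve x'$ takes each value with probability at
most $2^{-m}$. For the second, view $\ve x$ and $\ve x'$ as Bernoulli($p$)
words conditioned to have weight $w$. Each condition has probability at least
$1/(n_0+1)$. Before conditioning, $\ve x+\ve x'$ is a Bernoulli($\omega^*$)
word, and Hoeffding's inequality applies. The case $u=0$ of (\ref{term}) is
immediate from (\ref{piu}). Three ranges remain.

(i) Let $0<\omega\le\kappa^{-2}$. Then $e\kappa\omega\le e\sqrt\omega\le1$. The
first bounds in (\ref{qu}) and (\ref{piu}) give
\[
 2^m\pi_uq_u\le(e/\omega)^u(e\sqrt\omega)^{3u}=(e^4\sqrt\omega)^u\le1.
\]

(ii) Let $\kappa^{-2}<\omega\le\delta/2$. With
$\psi=-\ln((1+e^{-2\kappa\omega})/2)$, we have
\[
 2^m\pi_uq_u\le(n_0+1)^\kappa\exp(n_0h(\omega)-m\psi).
\]
We claim that the exponent is negative. If $\omega\le\kappa^{-1/2}$, then
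\begin{align*}
 \psi&\ge(1-e^{-2\kappa\omega})/2\ge\tfrac25\min\{\kappa\omega,1\},\\
 h(\omega)&\le\omega\ln(e\kappa^2)
 \le\kappa^{-1/2}\ln(e\kappa^2)\min\{\kappa\omega,1\}.
\end{align*}
If $\omega>\kappa^{-1/2}$, then $\psi\ge\ln2-e^{-2\sqrt\kappa}$, while
$h(\omega)\le h(\delta/2)<(1-R)\ln2$. In both cases the claim follows from
$m/n_0\ge1-R-o(1)$.

(iii) Let $\delta/2<\omega\le2p$. Then $|1-2\omega|\le\bar\rho$ for some
$\bar\rho<1$ that depends only on $R$. The second bounds in (\ref{qu}) and
(\ref{piu}), with $m\le n_0$, give
\[
 2^m\pi_uq_u\le(n_0+1)^{\kappa+2}
 \exp\left(m\left(|1-2\omega|^\kappa-2(\omega-\omega^*)^2\right)\right).
\]
If $|\omega-\omega^*|\ge1/\kappa$, the exponent is negative, since
$\bar\rho^\kappa<2/\kappa^2$. Otherwise,
\[
 |1-2\omega|\le(1-2p)^2+2/\kappa\le\rho^2+3/\kappa,
\]
and so $|1-2\omega|^\kappa\le e^{3/\rho^2}\rho^{2\kappa}$. This proves
(\ref{term}). \qed
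\end{lemma}

\subsection{Type I combined ensemble}
For a large integer $k$, let $\kappa=k-4$, and let $d$ be the largest odd
integer not exceeding $\rho^{-2\kappa}/(100C_0)$. Given $n$, let $m$ be the
least multiple of $d$ that is at least $(1-R)n$. Let $n_0$ be the largest
multiple of $\kappa$ that is at most $n-4m/d$. We define
\begin{equation}\label{ensemble}
 \Een\defeq\Aen\circ\Ben(d,3)\circ\Ben(d,1),
\end{equation}
and append fewer than $\kappa$ zero columns to make the length exactly $n$. In
the terminology of \cite{W}, this is a type I combined ensemble.

\begin{theorem}[Covering radius of the combined ensemble]\label{th-upper}
For every $R\in(0,1)$, there are constants $C$ and $k_0$ with the following
property. Fix an integer $k\ge k_0$, and let $n\to\infty$. Every matrix in
$\Een$ has row weights at most $k$ and column weights at most $\rho^{-2k}$.
With high probability, a matrix $H$ drawn from $\Een$ is $(R,k)$-admissible and
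\begin{equation}
 \Dmax(H)\le(\delta+C\rho^{2k})n.
\end{equation}
(Proof) In this proof, implied constants depend only on $R$. The row weights
are at most $\kappa+3+1=k$. For large $k$, the column weights are at most
$\max\{\kappa,d\}=d\le\rho^{-2k}$, and $1/d=O(\rho^{2k})$. The ratio $m/n_0$
tends to $1-R_0$, where
\[
 1-R_0=\frac{1-R}{1-4(1-R)/d}.
\]
Hence $0\le R-R_0=O(1/d)$, and $R_0\ge R/2$ for large $k$.

Our choice of $d$ ensures that $C_0\rho^{2\kappa}\le1/(100d)$. By Lemma
\ref{lem-base}, the first component satisfies the hypothesis of Theorem
\ref{th-completion} with high probability, with $w=(\delta(R_0)+o(1))n_0$. The
other two components are independent of it. Thus, with high probability, $H$
has rank $m$ and
\[
 \Dmax(H)\le(\delta(R_0)+o(1))n+4n/d.
\]
The function $\delta(\cdot)$ is Lipschitz between $R/2$ and $R$. Therefore
$\delta(R_0)=\delta+O(1/d)$, and the claim follows. \qed
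\end{theorem}

The bound holds for all syndromes at once, whatever their weights. So no lower
bound of the kind given in \cite[Theorem 3]{W} can exceed $\delta+C\rho^{2k}$
for this ensemble, at any value of $\eta$.

\begin{remark}
For fixed $k$, take one matrix that satisfies Theorem \ref{th-upper}, and place
copies of it along a diagonal. Row and column weights are unchanged, and
covering radii add. This gives a deterministic family of growing length with
the same gap. \qed
\end{remark}

\subsection{Density required for a given gap}
Let $k^*(\epsilon)$ be the least integer $k$ for which some $(R,k)$-admissible
matrix $H$, of any length $n$, satisfies $\Dmax(H)\le(\delta+\epsilon)n$.

\begin{corollary}[Optimal parity-check density]\label{cor-density}
Fix $R\in(0,1)$. As $\epsilon\to0$,
\begin{equation}\label{kstar}
 k^*(\epsilon)=\frac{\ln(1/\epsilon)}{2\ln(1/\rho)}+O(\ln\ln(1/\epsilon)).
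\end{equation}
The same formula holds if every row is required to have weight at most $k$, or
if $\Dmax$ is replaced by $\Dav$. On the other hand, suppose that the column
weights are at most $k$, or at most $\epsilon^{-o(1)}$. Then
$\Dmax(H)\le(\delta+\epsilon)n$ requires
\begin{equation}\label{kreg}
 k\ge(1-o(1))\frac{\ln(1/\epsilon)}{\ln(1/\rho)}.
\end{equation}
(Proof) In each version of the definition, Theorem \ref{th-upper} gives
$k^*\le\ln(1/\epsilon)/(2\ln(1/\rho))+O(1)$. Since $\Dav\le\Dmax$ and $K=O(k)$,
Theorem \ref{th-lower} gives $\epsilon\ge c\rho^{2k^*}/(k^*)^2$ for some $c>0$
that depends only on $R$. Taking logarithms, and using
$k^*=O(\ln(1/\epsilon))$, we obtain (\ref{kstar}).

For (\ref{kreg}), we may assume that $k=O(\ln(1/\epsilon))$. Then the largest
column weight $d$ satisfies $\ln(kd)=o(\ln(1/\epsilon))$. Theorem
\ref{th-column} gives $\epsilon\ge c\rho^k/(kd)$, and the claim follows. \qed
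\end{corollary}

\begin{example}
For $R=1/2$, we have $\delta\simeq0.1100$ and $\rho\simeq0.7799$. As
$\epsilon\to0$, the ensemble (\ref{ensemble}) reaches gap $\epsilon$ with row
weight about $2.01\ln(1/\epsilon)$, and no matrix does better to first order. A
$(j,k)$-regular matrix of rate $1/2$ with $j\le k$ needs row weight at least
about $4.02\ln(1/\epsilon)$. These are asymptotic statements; the constants in
our construction are too large for practical degrees. \qed
\end{example}

\begin{remark}
Two points remain open. First, Theorems \ref{th-lower} and \ref{th-upper}
differ by a factor of order $k^2$. Removing it would reduce the error term in
(\ref{kstar}) to $O(1)$. Second, Theorem \ref{th-column} shows that a gap of
order $\rho^{2k}$ requires a column of weight at least of order $\rho^{-k}/k$,
whereas our construction uses weights of order $\rho^{-2k}$. We have not
determined the exact exponent of this weight. \qed
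\end{remark}

\section*{Appendix}
(Proof of Lemma \ref{lem-zero}) The coefficients of $\alpha_k$ are nonnegative,
and $\alpha_k(r)\le\cosh(kr)\le e^{k^2r^2/2}$ for $r>0$. Choose
$r=\sqrt{\omega/k}$. Since $mk\omega=ju$,
\[
 [\alpha_k^m]_{ju}\le\alpha_k(r)^mr^{-ju}\le e^{ju/2}(k/\omega)^{ju/2}.
\]
We also have $\binom{jn}{ju}\ge\omega^{-ju}$. Substituting both bounds into
(\ref{acwd}) proves (\ref{small}).

To prove (\ref{large}), give each row socket the value of $\ve x$ at the column
to which it is matched. The resulting word of length $jn$ is uniform among the
words of weight $ju$. It can therefore be viewed as a Bernoulli($\omega$) word
conditioned on having weight $ju$. This weight is a mode of the binomial
distribution, so the condition has probability at least $1/(jn+1)$. Without the
condition, the rows have independent parities, and each is even with
probability $(1+(1-2\omega)^k)/2$. This gives (\ref{large}). \qed

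\begin{thebibliography}{99}
\bibitem{W} T. Wadayama, ``Average coset weight distribution of combined LDPC
matrix ensemble,'' arXiv:cs/0504011, 2005.
\bibitem{Cohen} G. Cohen, ``A nonconstructive upper bound on covering radius,''
{\em IEEE Trans. Inform. Theory}, vol. 29, 1983.
\bibitem{Blinovskii} V. M. Blinovskii, ``Covering the Hamming space with sets
translated by vectors of a linear code,'' {\em Problemy Peredachi Informatsii},
vol. 26, 1990.
\bibitem{Gal63} R. G. Gallager, {\em Low-Density Parity-Check Codes}, MIT
Press, 1963.
\bibitem{SU} I. Sason and R. Urbanke, ``Parity-check density versus performance
of binary linear block codes over memoryless symmetric channels,'' {\em IEEE
Trans. Inform. Theory}, vol. 49, 2003.
\bibitem{MY} Y. Matsunaga and H. Yamamoto, ``A coding theorem for lossy data
compression by LDPC codes,'' {\em IEEE Trans. Inform. Theory}, vol. 49, 2003.
\bibitem{BBCR} A. Braunstein, L. Budzynski, S. Crotti, and F. Ricci-Tersenghi,
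``Closest vector problem and the zero-temperature $p$-spin landscape for lossy
compression,'' {\em Phys. Rev. E}, vol. 106, 2022.
\bibitem{WM} M. J. Wainwright and E. Martinian, ``Low-density graph codes that
are optimal for source/channel coding and binning,'' arXiv:0704.1818, 2007.
\bibitem{DWR} A. G. Dimakis, M. J. Wainwright, and K. Ramchandran, ``Lower
bounds on the rate-distortion function of LDGM codes,'' arXiv:0808.2073, 2008.
\bibitem{KU} S. Kudekar and R. Urbanke, ``Lower bounds on the rate-distortion
function of individual LDGM codes,'' arXiv:0804.1697, 2008.
\bibitem{BM} M. Battaglioni and F. Marinelli, ``Hardness and inapproximability
of the covering radius for LDPC codes,'' arXiv:2611.22617, 2026.
\bibitem{PZ} A. Potukuchi and Y. Zhang, ``Improved efficiency for covering
codes matching the sphere-covering bound,'' arXiv:1902.07408, 2019.
\bibitem{Bazzi} L. Bazzi, ``On the covering radius of small codes versus dual
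distance,'' arXiv:1707.06628, 2017.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, {\em Concentration
Inequalities}, Oxford University Press, 2013.
\bibitem{OD} R. O'Donnell, {\em Analysis of Boolean Functions}, Cambridge
University Press, 2014.
\bibitem{DG} B. Derrida and E. Gardner, ``Solution of the generalised random
energy model,'' {\em J. Phys. C}, vol. 19, 1986.
\bibitem{Subag} E. Subag, ``Free energy landscapes in spherical spin glasses,''
arXiv:1804.10576, 2018.
\end{thebibliography}

\end{document}
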